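# Optimal Transport Bounds on Functionals of Potential Outcomes with Many Small Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates tighten the optimal transport bounds on moments of the joint distribution of potential outcomes, but covariates such as site or classroom divide an experiment into many small strata. This paper considers $G$ independent strata, each with $m$ conditionally i.i.d. units per arm. Outcomes are scalar, noncompliance is monotone, the overall complier share is bounded away from zero, and strata may otherwise differ arbitrarily. The benchmark is the interval that would be obtained if every stratum's outcome distributions were known. Its sample analogue can have bias of order $m^{-1/2}$. I show that the worst-case excess of the sharp identified set over the benchmark has exact order $1/m$, and that the minimax rate for estimating the benchmark is $G^{-1/2}+(m\min\{m,\log eG\})^{-1/2}$. These orders hold for the distribution function of treatment effects, with no restriction on the outcome distributions. With bounded outcomes they hold for nonadditive Lipschitz costs that are smooth, submodular or supermodular, and up to a logarithmic factor for all other nonadditive Lipschitz costs.

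## 1 Introduction

An experiment reveals one potential outcome per unit. Parameters such as the share of people who benefit from treatment can therefore only be bounded. Ober-Reynolds (2023) shows that the sharp bounds for compliers are averages, over covariate cells, of optimal transport values, and that refining the cells narrows the bounds. His estimation theory fixes the cells and lets each become large.

A researcher who wants narrow bounds is pushed in the opposite direction. Sites, villages and classrooms absorb heterogeneity that measured covariates miss, but each contains few units. This creates an incidental parameter problem (Neyman and Scott, 1948) in which each incidental parameter is a pair of unknown distributions. With $m$ units per arm in each stratum, the sample analogue bounds can be biased inward by order $m^{-1/2}$, however many strata there are.

This paper determines how much of that loss is unavoidable. The main identification result is that small strata cost order $1/m$ in the worst case. This is the same order as for a binary outcome, even though each stratum's outcome distributions are unrestricted. The result covers the distribution function of treatment effects and all smooth costs of bounded outcomes. For the remaining Lipschitz costs in Ober-Reynolds' class, my upper bound is larger by at most a factor $(\log em)^{3/2}$. The paper also finds the minimax rate of estimation for every number and size of strata, with a similar qualification. The estimators have large constants and are meant to establish rates. The lower bound shows that attaining error $1/m$ takes exponentially many strata.

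The paper contributes to the literature on covariate-assisted bounds, which builds on Makarov (1982) and Fan and Park (2010). Ji, Lei and Spector (2023) give bounds that are valid under misspecification and sharp when the conditional distributions are consistently estimated. Lin, Gao, Blanchet and Glynn (2026) obtain rates when the conditional distributions are Lipschitz in the covariate. Neither condition is available for unrestricted strata of fixed size. The question studied here is closer to that of how identified sets shrink with the length of a panel (Honoré and Tamer, 2006; Chernozhukov, Fernández-Val, Hahn and Newey, 2013).

The paper also builds on work on mixtures and nonsmooth functionals. For binary outcomes, the rates $1/m$ and $(m\log G)^{-1/2}$ appear in Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019); see also Jiao, Han and Weissman (2018). My lower bounds use the moment matching argument of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Submodular and supermodular costs reduce to binary outcomes through the representation of Cambanis, Simons and Stout (1976). The Makarov bound and general smooth costs have no such reduction, and the multivariate mixture bounds I know of deteriorate with the dimension. The upper bounds for these cases are the main contribution. Their proof adapts ideas from query complexity, credited in section 3.

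Section 2 describes the setting. Section 3 gives the central result, on estimating an optimal transport value from one stratum. Sections 4 and 5 apply it to identification and estimation. Section 6 contains extensions and section 7 concludes. Proofs are in the appendices.

## 2 Setting and parameter class

### 2.1 Setting

A unit has potential outcomes $Y_1,Y_0\in\mathcal Y\subseteq\mathbb R$ and potential treatments $D_1,D_0\in\{0,1\}$, as in Imbens and Angrist (1994). Under assignment $Z\in\{0,1\}$, the researcher observes $D=D_Z$ and $Y=Y_D$. A stratum is described by the law $\xi$ of $(Y_1,Y_0,D_1,D_0)$ within it. Let $\Xi$ be the set of all such laws with $D_1\ge D_0$ almost surely, and let $p(\xi)=\xi(D_1>D_0)$.

**Assumption 1 (Setting).** The laws $\xi_1,\dots,\xi_G$ are i.i.d. from an unknown distribution $\Lambda$ on $\Xi$, with $\bar p=E_\Lambda[p(\xi)]>0$. Given these laws, stratum $g$ contains $2m$ independent draws from $\xi_g$, independently across strata. In each stratum, $m$ randomly chosen units receive $Z=1$ and the rest receive $Z=0$.

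Individual strata need not contain compliers. Let $R_z$ be the law of $(Y,D)$ under $Z=z$ in a stratum, and let $\mu_d=\xi(Y_d\in\cdot\,,\,D_1>D_0)$. As in Abadie (2003),

$$\mu_1=(R_1-R_0)(Y\in\cdot\,,D=1),\qquad \mu_0=(R_0-R_1)(Y\in\cdot\,,D=0).\tag{1}$$

Both measures have mass $p(\xi)$.

Let $\rho=\rho(\xi)$ be the law of $(Y,D,Z)$ when $Z$ is a fair coin. A stratum supplies $m$ i.i.d. draws from $\rho$: for the $i$th draw, toss a coin and take the $i$th unit of the indicated arm.

### 2.2 Parameter class

The parameter is the complier mean of a known cost function,

$$\theta(\Lambda)=E[c(Y_1,Y_0)\mid D_1>D_0]=\frac{E_\Lambda[U_c(\xi)]}{\bar p},\qquad U_c(\xi)=\int c(y_1,y_0)\mathbf 1\{d_1>d_0\}\,d\xi .$$

**Assumption 2 (Cost function).** One of the following holds.

1. $\mathcal Y=\mathbb R$ and $c(y_1,y_0)=\mathbf 1\{y_1-y_0\le\delta\}$.
2. $\mathcal Y=[0,1]$, $c$ is Lipschitz, and $c$ has a Lipschitz gradient or is submodular or supermodular.
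3. $\mathcal Y=[0,1]$ and $c$ is Lipschitz.

Set $a(L)=1$ in cases 1 and 2, and $a(L)=(\log eL)^{3/2}$ in case 3. The symbol $C$ denotes positive constants that depend only on $c$ and may change between occurrences. In case 1 they do not depend on $\delta$.

Case 1 includes the share who benefit and allows the outcomes to have atoms. Case 2 includes $(y_1-y_0)^2$, $y_1y_0$ and $|y_1-y_0|$. It thus covers the variance of treatment effects and their covariance with $Y_0$, which are affine in such a $\theta$ given point identified moments.

A cost is *additive* if $c(y_1,y_0)=f_1(y_1)+f_0(y_0)$. For additive costs $\theta$ is point identified.

## 3 Optimal transport within a stratum

Let $\Pi(\mu_1,\mu_0)$ be the set of measures with marginals $\mu_1$ and $\mu_0$, and define

$$T_c(\xi)=\inf_{\pi\in\Pi(\mu_1,\mu_0)}\int c\,d\pi,\qquad \theta^L=\frac{E_\Lambda[T_c(\xi)]}{\bar p},\qquad \theta^H=-\frac{E_\Lambda[T_{-c}(\xi)]}{\bar p}.$$

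I call $[\theta^L,\theta^H]$ the *benchmark*. It is the interval of Ober-Reynolds (2023) with the stratum as the covariate, and would be the sharp bound if strata were infinitely large.

Averaging over strata reduces variance but not bias. What matters is therefore how small the bias from a single stratum can be made.

**Theorem 1 (Bias and variance in one stratum).** *Suppose assumption 2 holds. For every integer $m\ge1$ and real $L\in[1,m]$, there is a bounded measurable function $h_{m,L}$ of $m$ i.i.d. draws from $\rho(\xi)$ such that, for every $\xi\in\Xi$,*

$$\big|E_\xi[h_{m,L}]-T_c(\xi)\big|\le \frac{C\,a(L)}{\sqrt{mL}},\qquad E_\xi\big[(h_{m,L}-T_c(\xi))^2\big]\le \frac{Ce^{L/2}}{m}.$$

*The same holds with $T_{-c}$ in place of $T_c$.*

The proof starts from fictitious measurements of cell probabilities that are more precise than the sample allows. The mean of any bounded function of these measurements can be estimated without bias. The variance grows exponentially in the number and precision of the measurements used. For smooth costs, it suffices to measure finer scales less precisely.

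The Makarov bound is the maximum of a difference of distribution functions, so a narrow peak matters as much as a wide one. Measuring every cell at every scale accurately enough would cost logarithmic factors. Instead, the event that some partial sum crosses a threshold is approximated by a polynomial. Each of its monomials involves only a geometrically shrinking fraction of the cells at finer scales, and the monomials are estimated separately.

Several ingredients are borrowed. Measuring a probability on the square root scale imitates amplitude estimation (Brassard, Høyer, Mosca and Tapp, 2002). The polynomial is the approximation to OR of Nisan and Szegedy (1994), made robust as in Buhrman, Newman, Röhrig and de Wolf (2007) and composed recursively, in the spirit of Aaronson and Ambainis (2005). The last step is a noisy bisection with more repetitions at coarser scales, as in Kimmel, Low and Yoder (2015). The versions needed here are proved in the appendices.

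## 4 Identification

Write $\Lambda'\sim_m\Lambda$ if the two distributions imply the same law for the data of one stratum. The sharp identified set is $\Theta_m=\{\theta(\Lambda'):\Lambda'\sim_m\Lambda\}$. Let $\theta_m^L$ and $\theta_m^H$ be its infimum and supremum.

**Lemma 1.** *Under assumptions 1 and 2, $\Theta_m$ is an interval and $[\theta^L,\theta^H]\subseteq[\theta^L_m,\theta^H_m]$. In cases 2 and 3,*

$$\bar p\,\theta_m^L=\sup\big\{E[h]\;:\;E_\xi[h]\le T_c(\xi)\text{ for all }\xi\in\Xi\big\},$$

*where $h$ ranges over continuous functions of the data of one stratum. Replacing $c$ by $-c$ gives $-\bar p\,\theta_m^H$.*

This is the Kantorovich dual problem with the two potentials replaced by a function of $2m$ observations. Since $E_\xi[h]$ is a polynomial in $(R_1,R_0)$, identification is a question of polynomial approximation on an infinite-dimensional set.

**Theorem 2 (Identification with small strata).** *Suppose assumptions 1 and 2 hold.*

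*(a) For every $m$ and $\Lambda$,*

$$0\le\theta^L-\theta^L_m\le\frac{C\,a(m)}{\bar p\,m},\qquad 0\le\theta^H_m-\theta^H\le\frac{C\,a(m)}{\bar p\,m}.$$

*(b) If $c$ is not additive, then for every $m$ there is a $\Lambda$ with $\bar p=1$ and $\theta^L-\theta^L_m\ge1/(Cm)$. There is also one with $\bar p=1$ and $\theta^H_m-\theta^H\ge1/(Cm)$.*

In cases 1 and 2, the worst-case loss therefore has exact order $1/m$. I do not know whether a logarithmic factor is necessary in case 3.

## 5 Estimators

Suppose $\bar p\ge p_0$ for a known $p_0\in(0,1]$, and set

$$L=\min\{m,\log eG\},\qquad r_{G,m}=\frac1{\sqrt G}+\frac1{\sqrt{mL}}.$$

Let $\bar h$ be the average of $h_{m,L}$ over strata. Let $\hat p$ be the difference in treatment rates between the two arms. Define

$$\hat\theta^L=\bar h/\max\{\hat p,p_0\},$$

and define $-\hat\theta^H$ in the same way from $T_{-c}$.

### 5.1 Rates

**Theorem 3 (Minimax rate).** *Suppose assumptions 1 and 2 hold, and let $G,m\ge1$.*

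*(a) For every $\Lambda$ with $\bar p\ge p_0$,*

$$E\big[(\hat\theta^L-\theta^L)^2\big]^{1/2}\le\frac C{p_0}\Big(\frac1{\sqrt G}+\frac{a(L)}{\sqrt{mL}}\Big).$$

*The same bound holds with $\theta_m^L$ in place of $\theta^L$.*

*(b) If $c$ is not additive, every estimator $\tilde\theta$ has $E|\tilde\theta-\theta^L|\ge r_{G,m}/C$ at some $\Lambda$ with $\bar p=1$.*

*(c) If $c$ is not additive and $P(\underline\theta\le\theta)\ge1-\alpha$ for every $\Lambda$ with $\bar p=1$, then at some such $\Lambda$,*

$$P\big(\underline\theta\le\theta^L-r_{G,m}/C\big)\ge0.9-\alpha.$$

*Symmetric statements hold for the upper endpoint.*

**Remark 1 (The sample analogue).** Take full compliance and two equally likely values of each potential outcome, on which $c$ is not additive. The empirical transport value is then an affine function of two sample proportions, plus a positive multiple of the absolute value of their centered sum or difference. Its bias is of order $m^{-1/2}$ for every $G$. In cases 1 and 2, theorem 3 reduces this term by the factor $\sqrt{\min\{m,\log eG\}}$, and no estimator improves the order further.

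### 5.2 Confidence sets

Let $\epsilon$ be the bound in theorem 3(a). By Chebyshev's inequality,

$$\big[\hat\theta^L-\epsilon\sqrt{2/\alpha},\ \hat\theta^H+\epsilon\sqrt{2/\alpha}\big]$$

contains $\Theta_m$ with probability at least $1-\alpha$, for all $G$, $m$ and $\Lambda$ with $\bar p\ge p_0$. For nonadditive costs in cases 1 and 2, theorem 3(c) shows that its excess over the benchmark has optimal order. This holds even among intervals required to cover only $\theta$.

## 6 Extensions

### 6.1 A covariate with many values

Theorem 1 also applies to i.i.d. sampling with a discrete covariate, where cell sizes are random and unequal.

**Corollary 1.** *Suppose there are $N$ i.i.d. observations of $(Y,D,Z,X)$, where $X$ takes $G$ values, $Z$ is a fair coin independent of $(Y_1,Y_0,D_1,D_0,X)$, $D_1\ge D_0$, and $P(D_1>D_0)\ge p_0$. In cases 1 and 2 of assumption 2, the sharp bounds on $\theta$ that condition on $X$ can be estimated with root mean squared error at most*

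$$\frac C{p_0}\Big(\sqrt{\frac G{N\log eG}}+\frac GN\Big).$$

### 6.2 Quantiles

The constants in case 1 are uniform in $\delta$. Suppose $P(Y_1-Y_0\le q\mid D_1>D_0)=\tau$ under some $\Lambda'\sim_m\Lambda$. Theorem 2 then gives

$$\theta^L(q)-\frac{C}{\bar p\,m}\le\tau\le\theta^H(q)+\frac{C}{\bar p\,m},$$

where $\theta^L(q)$ and $\theta^H(q)$ are the benchmark bounds at $\delta=q$. Small strata thus cost at most $C/(\bar p m)$ in the quantile level.

## 7 Conclusion

Stratum membership can be used as a covariate even when no stratum's outcome distributions can be estimated consistently. For the distribution of treatment effects, and for smooth nonadditive costs of bounded outcomes, the worst-case loss in identification has order $1/m$. The minimax rate of estimation has the same order as for binary outcomes. Estimators with practical constants, and the exact order for general Lipschitz costs, remain open.

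## References

Aaronson, S. and A. Ambainis (2005). Quantum search of spatial regions. *Theory of Computing* 1.

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics* 113.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

Brassard, G., P. Høyer, M. Mosca and A. Tapp (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305.

Buhrman, H., I. Newman, H. Röhrig and R. de Wolf (2007). Robust polynomials and quantum algorithms. *Theory of Computing Systems* 40.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cambanis, S., G. Simons and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36.

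Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Honoré, B. and E. Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica* 74.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiao, J., Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

Kimmel, S., G. H. Low and T. Yoder (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. *Physical Review A* 92.

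Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lin, S., Z. Gao, J. Blanchet and P. Glynn (2026). Causal partial identification via conditional optimal transport. *AISTATS*. arXiv:2506.00257.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and its Applications* 26.

Neyman, J. and E. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Ober-Reynolds, D. (2023). Estimating functionals of the joint distribution of potential outcomes with optimal transport. arXiv preprint.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.

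Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

## A Appendix: fictitious measurements

A *sample of intensity $n$* is a Poisson($n$) number of i.i.d. draws from $\rho$. Different samples are independent. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

Let $k$ be the probability density proportional to $(\sin x/x)^{20}$. It is symmetric and has a finite 18th moment. A *reading of $w\ge0$ at precision $M$* is

$$\tilde w=(\sqrt w+\eta/M)^2,$$

where $\eta$ has density $k$ and is independent of everything else. It satisfies

$$|\tilde w-w|\le 2\sqrt w\,|\eta|/M+\eta^2/M^2.\tag{2}$$

**Lemma A.1.** *For $n,M>0$ there are finite signed measures $Q_0,Q_1,\dots$ on $[0,\infty)$ with the following property. For every $w\ge0$, if $N\sim\mathrm{Poisson}(nw)$ and $\phi$ is bounded and measurable, then*

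$$E\int\phi\,dQ_N=E[\phi(\tilde w)],\qquad \big\|\,|Q_N|([0,\infty))\,\big\|_2\le e^{C(1+M^2/n)}.$$

*Proof.* Put $\gamma=M/\sqrt n$ and $\lambda=nw$. For real $x$ define

$$f_x(z)=\tfrac12\big[k(x-\gamma\sqrt z)+k(x+\gamma\sqrt z)\big].$$

This is even in $\sqrt z$, and hence entire in $z$. The function $x\mapsto f_x(\lambda)$ is a probability density. By symmetry of $k$, its image under $x\mapsto x^2/M^2$ is the law of $\tilde w$.

We have $|\sin z/z|\le Ce^{|\operatorname{Im}z|}/(1+|z|)$ and $1+|x|\le(1+|x+u|)(1+|u|)$. Therefore

$$|k(x+u)|\le \frac{Ce^{C|u|}}{1+x^2}\qquad(x\in\mathbb R,\ u\in\mathbb C).\tag{3}$$

Define $q_i(x)$ by $e^zf_x(z)=\sum_{i\ge0}q_i(x)z^i/i!$. Then $E[q_N(x)]=f_x(\lambda)$. Since $|e^zf_x(z)|=O(e^{2|z|})$, Cauchy's estimate gives $q_i(x)=O((2e)^i)$. So $q_N(x)$ is square integrable.

For $\lambda>0$, define the Charlier polynomials $\chi_j$ by $e^{-t}(1+t/\lambda)^N=\sum_j\chi_j(N)t^j/j!$. They form a complete orthogonal system with $E[\chi_j^2]=j!/\lambda^j$. The left side is the likelihood ratio of Poisson($\lambda+t$) to Poisson($\lambda$), so $E[q_N(x)\chi_j(N)]=f_x^{(j)}(\lambda)$. Parseval's identity gives

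$$E[q_N(x)^2]=\sum_{j\ge0}\frac{\lambda^j f_x^{(j)}(\lambda)^2}{j!}=E\big|f_x(\lambda+\sqrt\lambda\,\zeta)\big|^2.$$

Here $\zeta$ is a standard complex Gaussian, for which $E[\zeta^j\bar\zeta^l]=j!\,\mathbf 1\{j=l\}$. The identity is trivial when $\lambda=0$.

For $z=\lambda+\sqrt\lambda\zeta$, the principal square root has nonnegative real part, so $|\sqrt z-\sqrt\lambda|\le|\zeta|$. Also $E[e^{t|\zeta|}]\le e^{t^2/2}E[e^{|\zeta|^2/2}]=2e^{t^2/2}$. By (3),

$$\|q_N(x)\|_2\le Ce^{C\gamma^2}\Big[\frac1{1+(x-\gamma\sqrt\lambda)^2}+\frac1{1+(x+\gamma\sqrt\lambda)^2}\Big].$$

Minkowski's inequality yields $\|\int|q_N(x)|\,dx\|_2\le Ce^{C\gamma^2}$. In particular each $q_i$ is integrable. Let $Q_i$ be the image of $q_i(x)\,dx$ under $x\mapsto x^2/M^2$. Fubini's theorem gives the claim about the mean. ∎

**Lemma A.2.** *Suppose that, conditional on a pilot sample, $N_v\sim\mathrm{Poisson}(n_vw_v)$ are independent for $v$ in a finite set $\mathcal S$. The $w_v$ may depend on the pilot. Let $\Phi$ be a measurable function of the pilot and of independent readings $\tilde w_v$ at precisions $M_v$, with $|\Phi|\le B$. Then there is a function $\Phi^\sharp$ of the pilot and the counts, not depending on the $w_v$, such that*

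$$E[\Phi^\sharp]=E[\Phi],\qquad\|\Phi^\sharp\|_2\le B\exp\Big(C\sum_{v\in\mathcal S}(1+M_v^2/n_v)\Big).$$

*Proof.* Integrate $\Phi$ against the product of the measures $Q_{N_v}$ from lemma A.1. Condition on the pilot and use independence. ∎

In appendices B and C, $n$ and $L$ are real numbers with $1\le L\le n$, and

$$\sigma=\sqrt{nL},\qquad\text{so that } L\le\sigma\le n.$$

For a target $T$, the goal is a possibly randomized statistic $h$, using samples of total intensity at most $Cn$, such that uniformly in $\xi$,

$$|E[h]-T|\le \frac{C\,a(L)}\sigma,\qquad\|h-T\|_2\le \frac{e^{CL}}{\sqrt n}.\tag{4}$$

## B Appendix: continuous costs

**Lemma B.1.** *If $c$ is Lipschitz on $[0,1]^2$, then (4) can be achieved for $T=T_c$ with $a(L)=(\log eL)^{3/2}$. If $c$ has a Lipschitz gradient, it can be achieved with $a(L)=1$.*

*Proof.* Call the two cases rough and smooth. Put $s=0$ in the rough case and $s=1/2$ in the smooth case.

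*Step 1: dual potentials.* By Kantorovich duality (Villani, 2009, theorem 5.10), $T_c$ is the supremum of $\mu_1(\varphi)+\mu_0(\psi)$ over $c$-conjugate pairs with $\varphi(0)=0$. Each such function is an infimum of shifted sections of $c$. These functions are therefore uniformly bounded and uniformly Lipschitz. In the smooth case, each is also a concave function plus $Cy^2$.

Expand a potential in the Faber–Schauder basis. Level 0 consists of $y$ and $1-y$. Level $j\ge1$ consists of the tents of height one on the $2^{j-1}$ dyadic intervals of length $2^{1-j}$. At each level, the functions are nonnegative and sum to at most one. The expansion converges uniformly.

The coefficient $\alpha_I$ of the tent on $I$ is $|I|/4$ times the difference between the average slopes on the two halves of $I$. The derivatives of the tents are orthogonal, so Bessel's inequality gives $\sum_j2^j\sum_{I\text{ at level }j}\alpha_I^2\le C$. In the smooth case, the derivative of the potential has bounded variation, so $\sum_{I\text{ at level }j}|\alpha_I|\le C2^{-j}$. In both cases, including level 0,

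$$\sum_{j\ge0}2^{(1+s)j}\sum_{I\text{ at level }j}\alpha_I^2\le C.\tag{5}$$

A *node* is a triple $v=(f,d,z)$, where $f$ is a basis function and $d,z\in\{0,1\}$. Set

$$w_v=E_\rho[f(Y)\mathbf 1\{D=d,Z=z\}].$$

Level $j$ has at most $8\cdot2^j$ nodes, and their $w_v$ sum to at most one. By (1), $\mu_1(\varphi)+\mu_0(\psi)$ is linear in the array $w$, with coefficients $\pm2\alpha_I$. Taking the supremum over potentials defines $T_c(w)$ for every real array with finite norm

$$\|w\|_*^2=\sum_{j\ge0}2^{-(1+s)j}\sum_{v\text{ at level }j}w_v^2.$$

By (5) and the Cauchy–Schwarz inequality, $T_c$ is $C$-Lipschitz in this norm.

*Step 2: readings.* From a pilot sample of intensity $n$, form

$$\hat w_v=n^{-1}\sum_if(Y_i)\mathbf 1\{D_i=d,Z_i=z\}.$$

These estimates are unbiased, and their variances sum to at most $1/n$ at each level. Hence $\hat T=T_c(\hat w)$ satisfies $E(\hat T-T_c)^2\le C/n$.

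For each $j\le J$, take a sample of intensity $n_j$. Allocate each observation to at most one node of level $j$, choosing $(f,d,z)$ with probability $f(Y)\mathbf 1\{D=d,Z=z\}$. The resulting counts are independent Poisson($n_jw_v$) variables.

Let $w^\circ$ consist of readings at precision $M_j$ on levels $j\le J$, and of $\hat w$ on the other levels. By (2),

$$E\|w^\circ-w\|_*^2\le C\sum_{j\le J}2^{-(1+s)j}\big(M_j^{-2}+2^jM_j^{-4}\big)+\frac{C2^{-J}}n.\tag{6}$$

In the smooth case, take the largest $J$ with $2^J\le L$, and set

$$n_j=n2^{-j/8},\qquad M_j^2=\sigma^22^{-5j/4}.$$

Then (6) is at most $C(\sigma^{-2}+4^J\sigma^{-4})\le C\sigma^{-2}$.

In the rough case, take the largest $J$ with $2^J\le L/\log eL$, and set

$$n_j=n/(J+1),\qquad M_j^2=\sigma^22^{-j}/(J+1)^2.$$

Then (6) is at most

$$C\Big(\frac{(J+1)^3}{\sigma^2}+\frac{4^J(J+1)^4}{\sigma^4}+\frac{\log eL}{\sigma^2}\Big)\le\frac{C(\log eL)^3}{\sigma^2}.$$

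In both cases $\sum_jn_j\le Cn$ and $\sum_{j\le J}2^j(1+M_j^2/n_j)\le CL$.

*Step 3: the statistic.* Let $B=\sqrt{L/n}$, and let $\Phi$ be $T_c(w^\circ)-\hat T$ clipped to $[-B,B]$. Then

$$|\hat T+\Phi-T_c|\le|T_c(w^\circ)-T_c|+(|\hat T-T_c|-B)_+.$$

The first term has mean at most $Ca(L)/\sigma$. The second has mean at most $E(\hat T-T_c)^2/B\le C/\sigma$. By lemma A.2, $h=\hat T+\Phi^\sharp$ satisfies (4). ∎

## C Appendix: the distribution of treatment effects

In this appendix $c=\mathbf 1\{y_1-y_0\le\delta\}$, and $Y_1$ and $Y_0$ have continuous distributions under $\xi$. Appendix D removes the continuity restriction.

Let $V=Y-\delta D$, and let $H$ be its distribution function under $\rho$. Define

$$S(y)=E_\rho[(2Z-1)\mathbf 1\{V\le y\}],\qquad S^*=\max_{y\in[-\infty,\infty]}S(y).$$

By (1), $2S(y)=\mu_1(-\infty,y+\delta]-\mu_0(-\infty,y]$. The Makarov bounds (Makarov, 1982; Fan and Park, 2010) therefore state that

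$$T_c=2S^*,\qquad T_{-c}=2\max_y\{-S(y)\}-p(\xi).\tag{7}$$

The construction below estimates $S^*$. Reversing the sign of $2Z-1$ gives the same result for $\max_y\{-S(y)\}$.

### C.1 A polynomial whose monomials visit few branches

**Lemma C.1.** *There is an integer $b\ge2^{24}$ such that, with $r=b^{2/3}$, the following holds for every $J\ge0$. There is a polynomial $\Omega_J$, in variables indexed by the leaves of the $b$-ary tree of depth $J$, such that:*

1. *On inputs in $\{0,1\}$, $\Omega_J\in[0,0.1]$ if all inputs are zero, and $\Omega_J\in[0.9,1]$ otherwise.*
2. *For each $j\le J$, the leaves in any monomial have at most $r^j$ distinct ancestors at depth $j$.*
3. *The absolute values of the coefficients sum to at most $\exp(Cr^J)$.*

*Proof.* Let $A(u)$ be the probability that more than half of $\lceil4\log(200b)\rceil$ independent Bernoulli($u$) trials succeed. This is a polynomial mapping $[0,1]$ to $[0,1]$. By Hoeffding's inequality, $A\le1/(200b)$ on $[0,0.1]$ and $A\ge1/2$ on $[0.9,1]$.

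Let $d=\lceil\sqrt{20b}\rceil$, and define a polynomial $F$ of degree $d-1$ by

$$F(b\sin^2\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2.$$

Then $F(0)=1$ and $0\le F\le1$ on $[0,b]$. On $[1/2,b]$ we have $F(x)\le b/(d^2x)\le0.1$. Markov's inequality for polynomials, applied to $F-1/2$, gives $|F'|\le(d-1)^2/b\le20$ on $[0,b]$. Hence $F\ge0.9$ on $[0,1/200]$.

Set

$$q(u_1,\dots,u_b)=1-F\Big(\sum_iA(u_i)\Big).$$

Suppose each $u_i$ lies in $[0,0.1]\cup[0.9,1]$. Then $q\in[0,0.1]$ if all $u_i\le0.1$, and $q\in[0.9,1]$ otherwise. The total degree of $q$ is $O(\sqrt b\log b)$. Fix $b\ge2^{24}$ large enough that this degree is at most $r$.

Let $\Omega_0$ be the single input. Obtain $\Omega_J$ by applying $q$ to the copies of $\Omega_{J-1}$ on the $b$ subtrees. Property 1 follows by induction. Each monomial of $\Omega_J$ is a product of at most $r$ monomials from the subtrees, which gives property 2 by induction. Writing $\|\cdot\|_1$ for the sum of absolute coefficients, $\|\Omega_J\|_1\le\|q\|_1\max\{1,\|\Omega_{J-1}\|_1\}^r$. This gives property 3. ∎

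From now on $b$ is fixed and absorbed into the constants.

### C.2 Comparing the maximum with a threshold

**Lemma C.2.** *For $1\le L\le n$ and $t\in\mathbb R$, there is a statistic $u$ using samples of total intensity at most $2n$ such that $\|u\|_2\le e^{CL}$, $E[u]\in[0,1]$, and*

$$E[u]\ge\tfrac34\ \text{ if }S^*\ge t+C/\sigma,\qquad E[u]\le\tfrac14\ \text{ if }S^*\le t-C/\sigma.$$

*The statistic is jointly measurable in $t$ and the data.*

*Proof.* *Step 1: a random tree of cells.* Take a pilot sample of intensity $n$, with $N_0$ observations. Let $y_1<\dots<y_{N_0}$ be its values of $V$. Put $y_0=-\infty$, and $y_i=\infty$ for $i>N_0$. From the pilot define

$$\hat S(y)=n^{-1}\sum_i(2Z_i-1)\mathbf 1\{V_i\le y\},\qquad W=\hat S-S.$$

Let $J_0$ and $J_1$ be the smallest positive integers with $b^{J_0}\ge100n$ and $b^{J_1}\ge L^{8/7}$. Put $K=b^{J_0}$ and $J=\min\{J_0,J_1\}$. Then

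$$K\le100bn,\qquad b^J\le bL^{8/7}.\tag{8}$$

For $0\le j\le J$, the *cells* at depth $j$ are the possibly empty intervals

$$(y_{lK/b^j},\,y_{(l+1)K/b^j}],\qquad 0\le l<b^j.$$

They form a $b$-ary tree. Leaf $l$ has left endpoint $x_l=y_{lK/b^J}$ and *owns* the indices $lK/b^J\le i<(l+1)K/b^J$.

A *node* is a pair $v=(I,z)$, where $I$ is a cell at depth $j\ge1$ and $z\in\{0,1\}$. Put $w_v=\rho(V\in I,Z=z)$.

The interval $(-\infty,x_l]$ is the disjoint union of the left siblings of leaf $l$ and of its ancestors. So $S(x_l)$ is a signed sum of at most $2b$ of the $w_v$ at each depth $j$. All of these belong to children of the ancestor of $l$ at depth $j-1$.

Read each node at depth $j$ at precision

$$M_j=\sigma b^{-3j/8}.$$

Let $\tilde S_l$ be the signed sum for $S(x_l)$ with readings in place of the $w_v$. Define

$$\tilde T_l=\tilde S_l+\max_{i\text{ owned by }l}\{\hat S(y_i)-\hat S(x_l)\}.$$

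*Step 2: accuracy.* I show that

$$P\Big(\big|\max_l\tilde T_l-S^*\big|<C/\sigma\Big)\ge0.95.\tag{9}$$

Each of the following five events has probability at least $0.99$.

(a) $N_0<K$. This follows from Markov's inequality.

(b) $\max_{i\le N_0}S(y_i)\ge S^*-5/n$. The points $H(y_i)$ form a Poisson process of rate $n$ on $[0,1]$. Fix a maximizer of $S$, and consider the last of $y_0,\dots,y_{N_0}$ at or before it. Their distance on the scale of $H$ exceeds $5/n$ with probability at most $e^{-5}$. Now use $|S(y)-S(y')|\le|H(y)-H(y')|$.

(c) Every cell at depth $j\ge1$ has $H$-mass at most $Cjb^{-j}$. Extend the Poisson process to $[0,\infty)$. The mass of a cell is then at most $K/(nb^j)$ times an average of standard exponential variables. By Jensen's and Markov's inequalities, such an average exceeds $x$ with probability at most $2e^{-x/2}$. Take $x=Cj$, apply a union bound, and use (8).

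(d) Every node at depth $j$ has $|\eta_v|\le Cb^{j/16}$. The probability of failure is at most $\sum_j2b^jE[\eta^{18}]C^{-18}b^{-18j/16}$, which is small for large $C$.

(e) If $J<J_0$, then $|W(y)-W(y')|\le C/\sigma$ whenever $|H(y)-H(y')|\le\omega$. Here $\omega=CJb^{-J}$ is the bound in (c) at depth $J$.

To prove (e), note that $W$ has independent centered increments and jumps of size $1/n$. Its increment over an interval of mass $\omega$ has variance $\omega/n$. Divide the line into at most $1+b^J$ consecutive intervals of mass $\omega$, the last possibly smaller. By the maximal form of Bernstein's inequality, the probability that $W$ moves by more than $A/\sigma$ from the start of one of these intervals, within that interval, is at most

$$2(1+b^J)\exp\Big(-\frac{A^2}{2L\omega+\frac23A\sqrt{L/n}}\Big).$$

When $J<J_0$ we have $L\le b^{7J/8}$ and $b^J\le100n$. For $A\ge1$, the denominator is therefore at most $CAb^{-J/16}$. A large constant $A$ makes the probability at most $0.01$ for every $J$. Two points within $H$-distance $\omega$ lie in the same or adjacent intervals, so (e) holds with bound $3A/\sigma$.

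Suppose all five events occur. By (2), (c) and (d), for every leaf,

$$|\tilde S_l-S(x_l)|\le C\sum_{j=1}^J\Big(\frac{\sqrt j\,b^{-j/16}}\sigma+\frac{b^{7j/8}}{\sigma^2}\Big)\le\frac C\sigma.$$

The last step uses $b^{7J/8}\le bL\le b\sigma$, from (8). If $l$ owns $i$, then

$$\tilde S_l+\hat S(y_i)-\hat S(x_l)-S(y_i)=[\tilde S_l-S(x_l)]+[W(y_i)-W(x_l)].$$

When $J=J_0$, the second bracket is zero because $y_i=x_l$. Otherwise its absolute value is at most $C/\sigma$, by (c) and (e). So $\max_l\tilde T_l$ is within $C/\sigma$ of $\max_{i<K}S(y_i)$. By (a) and (b), that maximum is within $5/n\le5/\sigma$ of $S^*$. This proves (9).

*Step 3: the polynomial.* Let $B_l=\mathbf 1\{\tilde T_l\ge t\}$. By lemma C.1, $E[\Omega_J(B)]\in[0,1]$. By (9), this mean is at least $0.95\times0.9>3/4$ when $S^*\ge t+C/\sigma$. It is at most $0.05+0.1<1/4$ when $S^*\le t-C/\sigma$.

*Step 4: unbiased estimation of each monomial.* For $j=1,\dots,J$, take a sample of intensity $n_j=n2^{-j}$ and count the observations in each node at depth $j$. Given the pilot, all these counts are independent Poisson($n_jw_v$) variables.

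A monomial in the $B_l$ takes values in $\{0,1\}$. By step 1 and property 2 of lemma C.1, it depends only on the pilot and on at most $2br^{j-1}$ readings at depth $j$. Apply lemma A.2 to the monomial, using only these nodes. The sum in the exponent is at most

$$\sum_{j=1}^J2br^{j-1}\Big(1+\frac{M_j^2}{n_j}\Big)\le Cr^J+CL\sum_{j\ge1}\big(2b^{-1/12}\big)^j\le CL.$$

Here $2b^{-1/12}\le1/2$, and $r^J\le CL^{16/21}$ by (8).

Let $u$ be the combination of the resulting statistics with the coefficients of $\Omega_J$. Then $E[u]=E[\Omega_J(B)]$. By property 3 and the triangle inequality, $\|u\|_2\le e^{Cr^J}e^{CL}\le e^{CL}$. Joint measurability is clear from the construction. ∎

### C.3 From comparisons to an estimator

**Lemma C.3.** *The bounds (4) can be achieved for $T=S^*$ with $a(L)=1$.*

*Proof.* From a new sample of intensity $n$, compute $\hat T=\sup_y\hat S(y)$. Doob's inequality gives $E(\hat T-S^*)^2\le4/n$.

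Let $\ell_i=A(3/2)^i/\sigma$ for a constant $A\ge1$. Let $i_0\ge0$ be the smallest integer with $\ell_{i_0}\ge2\sqrt{L/n}$. Then $i_0\le C\log eL$ and $\ell_{i_0}\le3A\sqrt{L/n}$. For $1\le i\le i_0$, set

$$n_i=\max\{1,n/i^3\},\qquad L_i=\max\{1,L/i^3\}.$$

Lemma C.2 with parameters $(n_i,L_i)$ has margin at most $Ci^3/\sigma$. Choose $A$ so that this is at most $\ell_i/6$ for all $i$.

Consider the following idealized search. Start with the interval of length $\ell_{i_0}$ centered at $\hat T$. For $i=i_0,\dots,1$, let $t$ be the midpoint of the current interval. Toss $8i$ independent coins with success probability $E[u]$, where $u$ is the statistic of lemma C.2 for $(n_i,L_i,t)$. Keep the upper two thirds of the interval if more than half succeed, and the lower two thirds otherwise. Let $O$ be the midpoint of the final interval.

Suppose $S^*$ lies in the interval at step $i$. If $|S^*-t|\le\ell_i/6$, both choices retain it. Otherwise, Hoeffding's inequality shows that it is lost with probability at most $e^{-i}$, and then $|O-S^*|\le\ell_i$. If $S^*$ lies outside the starting interval, then $|O-S^*|\le2|\hat T-S^*|$. Hence

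$$E|O-S^*|\le\ell_0+\sum_{i\ge1}\ell_ie^{-i}+\frac{2E(\hat T-S^*)^2}{\sqrt{L/n}}\le\frac C\sigma.$$

Now give each toss its own independent samples. For a string $\omega$ of toss results, let $P_\omega$ be the product over tosses of $u$ for a success and $1-u$ for a failure. Each $u$ is computed from that toss's samples, at the threshold determined by $\hat T$ and the earlier entries of $\omega$. Given $\hat T$, the factors are independent. Thus $E[P_\omega\mid\hat T]$ is the probability of $\omega$ in the idealized search. It follows that

$$h=\hat T+\sum_\omega\big(O(\omega,\hat T)-\hat T\big)P_\omega$$

has $E[h]=E[O]$.

Since $i_0^2\le CL\le Cn$, we have $\sum_i8i\,n_i\le Cn$ and $\sum_i8i\,L_i\le CL$. The total intensity is therefore at most $Cn$. By conditional independence and the triangle inequality,

$$\|h-S^*\|_2\le\frac2{\sqrt n}+\ell_{i_0}\prod_{i=1}^{i_0}\big[2(1+e^{CL_i})\big]^{8i}\le\frac{e^{CL}}{\sqrt n}.\qquad∎$$

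## D Appendix: proof of theorem 1

*Step 1: a fixed number of draws.* Consider any target $T$ covered by lemma B.1 or C.3. Let $C_1\ge1$ dominate the constants in (4) and in the total intensity. If $m<8C_1$, the statistic zero suffices. Otherwise apply (4) with

$$n=m/(8C_1),\qquad L'=\max\{1,L/(8C_1)\}\le n.$$

This gives bias at most $Ca(L)/\sqrt{mL}$ and $\|h-T\|_2\le Ce^{L/8}/\sqrt m$.

The number $N$ of draws used is Poisson with mean at most $m/8$, so $P(N>m)\le(e/8)^m\le e^{-m}$. Replace $h$ by $h\mathbf 1\{N\le m\}$. By the Cauchy–Schwarz inequality, the mean changes by at most $Ce^{L/8-m/2}\le C/m$. The root mean squared error increases by at most $Ce^{-m/2}$.

The new statistic is bounded and uses at most $m$ draws. Averaging over the auxiliary randomization preserves its mean and does not increase its mean squared error.

Applied to $c$ and $-c$, this proves the theorem in case 3 and for smooth costs in case 2. The share $p(\xi)=2E_\rho[(2Z-1)D]$ has an unbiased estimator with variance at most $4/m$. So (7) gives case 1 for continuous outcome distributions.

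*Step 2: atoms in case 1.* Replace $Y_1$ by $Y_1-\varepsilon U$ and $Y_0$ by $Y_0+\varepsilon U$, where $U$ is an independent uniform variable on $(0,1)$. The new outcomes are continuously distributed. By gluing couplings, each perturbed value $T_{\pm c}$ lies between the unperturbed values at thresholds $\delta$ and $\delta+2\varepsilon$.

Both unperturbed values are right-continuous in $\delta$. For $\inf_\pi\pi(y_1-y_0\le\delta)$, this follows by interchanging two infima. For $\sup_\pi\pi(y_1-y_0\le\delta)$, it follows from weak compactness of $\Pi(\mu_1,\mu_0)$ and the portmanteau theorem for closed sets. So the perturbed values converge to $T_{\pm c}$ as $\varepsilon\downarrow0$.

The statistic of step 1 depends on the data only through the $Z_i$, the $D_i$, and the ordering of the $V_i$. As $\varepsilon\downarrow0$, the perturbed ordering eventually equals the original one, with ties broken by placing treated units first and otherwise at random. Use this tie-breaking rule and average over it. Both inequalities of the theorem pass to the limit by bounded convergence and Jensen's inequality.

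*Step 3: submodular and supermodular costs.* Such a continuous cost has the form

$$c(y_1,y_0)=c(y_1,0)+c(0,y_0)-c(0,0)\pm\int\mathbf 1\{y_1>s\}\mathbf 1\{y_0>t\}\,\nu(ds,dt)$$

for a finite positive measure $\nu$. The antitone or comonotone coupling minimizes the signed integrand's expectation for all $(s,t)$ at once.

So $T_c$ is a linear functional of $\rho$ plus a $\nu$-integral of transport values. These values are for the smooth cost $\pm y_1y_0$ and the outcomes $\mathbf 1\{Y_1>s\}$ and $\mathbf 1\{Y_0>t\}$, whose observed versions are functions of $(Y,D)$. Estimate the linear part by a sample mean, and integrate the statistics for the smooth cost against $\nu$. Minkowski's inequality gives the result. The same argument applies to $-c$. ∎

## E Appendix: identification and estimation

**Proof of lemma 1.** The set $\{\Lambda':\Lambda'\sim_m\Lambda\}$ is convex. On it, $\bar p$ is constant and $\theta$ is affine. So $\Theta_m$ is an interval.

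Changing the coupling among compliers leaves $(R_1,R_0)$ unchanged. Together with (1), this gives

$$T_c(\xi)=\inf\{U_c(\xi'):\rho(\xi')=\rho(\xi)\}.\tag{10}$$

The map $T_c$ is Borel, by duality for continuous costs and by the limit in appendix D for case 1. For $\varepsilon>0$, the Jankov–von Neumann theorem gives a universally measurable choice of an $\varepsilon$-minimizer in (10). The image $\Lambda'$ of $\Lambda$ under this choice satisfies $\Lambda'\sim_m\Lambda$ and $\theta(\Lambda')\le\theta^L+\varepsilon/\bar p$. Hence $\theta_m^L\le\theta^L$. The upper endpoint is symmetric.

In cases 2 and 3, $\Xi$ is weakly compact, and $U_c(\xi)$ and $E_\xi[h]$ are continuous in $\xi$. Sion's minimax theorem gives

$$\bar p\,\theta_m^L=\inf_{\Lambda'}\sup_h\Big\{E[h]+\int(U_c(\xi)-E_\xi[h])\,d\Lambda'\Big\}=\sup_h\Big\{E[h]+\inf_\xi(U_c(\xi)-E_\xi[h])\Big\}.$$

Shift $h$ by a constant so that the last infimum is zero, and use (10). ∎

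**Lemma E.1.** *Suppose $c$ is bounded, measurable and not additive. There are pairs $\Lambda_0,\Lambda_1$ with full compliance and $\theta(\Lambda_0)=\theta^L(\Lambda_0)$ of each of the following kinds:*

1. *$\Lambda_0\sim_m\Lambda_1$ and $\theta^L(\Lambda_1)-\theta^L(\Lambda_0)\ge1/(Cm)$.*
2. *The laws of the data from $G$ strata are within total variation distance $0.1$, and $\theta^L(\Lambda_1)-\theta^L(\Lambda_0)\ge r_{G,m}/C$.*

*Proof.* Choose points with

$$\kappa=c(y_1',y_0')-c(y_1',y_0)-c(y_1,y_0')+c(y_1,y_0)\ne0.$$

For $|x|\le1/2$, let $\xi_x$ have full compliance, $Y_1\in\{y_1,y_1'\}$ with $P(Y_1=y_1')=1/2+x$, and $Y_0$ uniform on $\{y_0,y_0'\}$. Couple the outcomes to minimize the expected cost. The mass on $(y_1',y_0')$ can range from $\max\{x,0\}$ to $1/2+\min\{x,0\}$. Hence

$$U_c(\xi_x)=T_c(\xi_x)=(\text{an affine function of }x)+|\kappa||x|/2.$$

I use Bernstein's (1914) theorem in its dual form (see Cai and Low, 2011). For each integer $d\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $d$ moments and $\int|x|\,d(\nu_1-\nu_0)\ge1/(Cd)$.

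For $d\le m$, put $\gamma^2=d/(16em)$. Let $\Lambda_i$ be the law of $\xi_{\gamma x}$ when $x\sim\nu_i$. Then

$$\theta^L(\Lambda_1)-\theta^L(\Lambda_0)\ge\frac1{C\sqrt{md}}.$$

Code the treated outcomes in a stratum by signs $s_1,\dots,s_m$. The likelihood ratio of the stratum's data under $\xi_{\gamma x}$, relative to $\xi_0$, is $\prod_i(1+2\gamma xs_i)$. Products of distinct signs are orthonormal under $\xi_0$. So the squared $L^2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{j>d}\binom mj(4\gamma^2)^j\le4\sum_{j>d}4^{-j}.$$

The total variation distance for one stratum is thus at most $2^{-d}$, and it is zero when $d=m$.

Taking $d=m$ proves claim 1. Taking $d=\min\{m,\lceil\log_2(10G)\rceil\}$ gives distance at most $0.1$ for $G$ strata, with separation at least $1/(C\sqrt{mL})$.

Finally, $T_c(\xi_x)$ is not constant in $x$. Choose two laws $\xi_x$ with different values. Give the one with the larger value probability $1/2$ under $\Lambda_0$ and $1/2+1/(15\sqrt G)$ under $\Lambda_1$. By Pinsker's inequality the distance is at most $0.1$, and the separation is at least $1/(C\sqrt G)$. The better of the last two pairs proves claim 2. ∎

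**Proof of theorem 2.** Let $\Lambda'\sim_m\Lambda$. Both distributions give the same $\bar p$ and the same mean of $h_{m,m}$. By theorem 1,

$$\bar p\,\theta(\Lambda')\ge E_{\Lambda'}[T_c]\ge E[h_{m,m}]-\frac{Ca(m)}m\ge\bar p\,\theta^L-\frac{2Ca(m)}m.$$

Together with lemma 1, this proves (a) for the lower endpoint. For (b), take $\Lambda=\Lambda_1$ from claim 1 of lemma E.1. Apply the same arguments to $-c$ for the upper endpoint. ∎

**Proof of theorem 3.** By theorem 1, $\bar h$ estimates $\bar p\theta^L$ with bias at most $Ca(L)/\sqrt{mL}$. Since $L\le\log eG$, its variance is at most

$$\frac CG\Big(1+\frac{e^{L/2}}m\Big)\le\frac CG+\frac C{mL}.$$

The estimator $\hat p$ is unbiased for $\bar p$ with variance at most $1/G$. Moreover,

$$|\hat\theta^L-\theta^L|\le\frac{|\bar h-\bar p\theta^L|+\|c\|_\infty|\hat p-\bar p|}{p_0}.$$

This proves (a) for $\theta^L$. The claim for $\theta_m^L$ follows from theorem 2, because $a(m)/\sqrt m\le Ca(L)/\sqrt L$.

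For (b) and (c), use the pair in claim 2 of lemma E.1. Under one of its two members, any estimator misses $\theta^L$ by at least half the separation with probability at least $0.45$. This proves (b).

The event $\{\underline\theta\le\theta^L(\Lambda_0)\}$ has probability at least $1-\alpha$ under $\Lambda_0$. It therefore has probability at least $0.9-\alpha$ under $\Lambda_1$. This proves (c). ∎

**Proof of corollary 1.** Let $N_x$ be the size of cell $x$, and let $\xi^{(x)}$ be the law of $(Y_1,Y_0,D_1,D_0)$ given $X=x$. Given the cell sizes, cell $x$ consists of $N_x$ i.i.d. draws from $\rho(\xi^{(x)})$. Put $L_x=\min\{N_x,\log eG\}$, and form $\sum_x(N_x/N)h_{N_x,L_x}$ over the nonempty cells.

As an estimator of $\sum_x(N_x/N)T_c(\xi^{(x)})$, this has conditional bias at most

$$\frac CN\sum_x\Big(\sqrt{\frac{N_x}{\log eG}}+1\Big)\le C\Big(\sqrt{\frac G{N\log eG}}+\frac GN\Big).$$

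Its conditional variance is at most $C\sqrt G/N\le CG/(N\log eG)$. The conditional target is a sample mean of bounded variables, with expectation $\sum_xP(X=x)T_c(\xi^{(x)})$ and variance at most $C/N$.

Divide by $\max\{\hat p,p_0\}$, where $\hat p=2N^{-1}\sum_i(2Z_i-1)D_i$, and conclude as in the proof of theorem 3. The upper bound is treated in the same way. ∎
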